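# The sparsity limit for checking high-dimensional parametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model checking for a general parametric regression with $p\ge n$ parameters, at most $s$ of them nonzero, when the laws of the predictors and errors are unknown. A check that examines $R$ directions of misspecification can at best detect departures of size $R^{1/4}n^{-1/2}$, even if the parameter is known. We determine how large $s$ can be before this rate is lost. A conditionally studentized test with balanced weights has a standard normal null limit and attains the rate whenever
$$s\log p=o\big(\min\{n^{1/2}R^{1/4},\ nR^{-1/2}\}\big).$$
For $p\ge n^3$, no test attains the rate beyond this limit, even in Gaussian linear models. The first term is sharp in order, and the second is sharp up to the factor $\log p$. The limit is therefore not monotone in $R$: it equals $\sqrt n$ for bounded $R$, rises to $n^{2/3}$ at $R=n^{2/3}$, and returns to $\sqrt n$ as $R$ approaches $n$. A polynomial-time version of the test works up to $s=\sqrt n$, apart from logarithms, for every $R=o(n)$. We prove that low-degree polynomial statistics fail above that level.

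*Keywords:* Computational gap; conditional studentization; minimax testing; model checking; sample-splitting; sparsity.

## 1 Introduction

Let $Y$ be a real response, $X\in\mathbb R^q$ a predictor vector, and $g(\theta,x)$ a known regression function with parameter $\theta\in\mathbb R^p$. We allow $p$ to exceed the sample size, leave $q$ unrestricted, and test
$$H_0:\ E(Y\mid X)=g(\theta_0,X)\ \text{ a.s. for some $\theta_0$ with }\|\theta_0\|_0\le s. \tag{1.1}$$
The law of $X$ is unknown and the errors may be heteroscedastic.

A check is specified by a vector $\phi(X)\in\mathbb R^R$ of directions in which the model may fail, such as basis functions, transformed predictors or omitted terms. Its power is measured against
$$H_{1n}:\ E(Y\mid X)=g(\theta_0,X)+\beta^\top\phi(X)+r(X), \tag{1.2}$$
where $\|\theta_0\|_0\le s$, $\|\beta\|\to0$ and $\|r\|_{L^2}=o(\|\beta\|)$. Bounded $R$ corresponds to tests with root-$n$ power, and diverging $R$ to series and local smoothing tests (Hong and White, 1995). Even when $\theta_0$ is known, detection requires $n\|\beta\|^2$ to be at least of order $\sqrt R$ (Ingster and Suslina, 2003). We call this the *oracle rate*.

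Without sparsity, checks with a diverging number of parameters were developed by Tan and Zhu (2022), Liang et al. (2023) and Hu et al. (2026). The conditionally studentized test (COST) of Liang et al. is a cross U-statistic in the sense of Kim and Ramdas (2024). It has a normal null limit for general $g$ when $p^3\log n=o(n)$. Liang et al. left open whether such a distribution-free limit can be obtained for general sparse models.

For sparse linear and generalized linear models, checks were given by Shah and Bühlmann (2018) and Janková et al. (2020). More recently, Tan et al. (2026) obtained distribution-free tests for sparse parametric regressions from projected empirical processes, and Liu et al. (2026) studied a general assessment based on residual projection. Blocks of regression coefficients were treated by Mitra and Zhang (2016), van de Geer and Stucky (2016) and Guo et al. (2021).

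The customary requirement for debiased inference is $s\log p=o(\sqrt n)$. For one coefficient and an unknown design it cannot be improved (Ren et al., 2015; Cai and Guo, 2017). To our knowledge, the corresponding limit for a check with many directions has not been determined.

We answer the question of Liang et al. and find this limit. Put
$$k=s\log p,\qquad k^*=\min\{n^{1/2}R^{1/4},\ nR^{-1/2}\}.$$
If $k=o(k^*)$, a COST with balanced weights is asymptotically standard normal under $H_0$ and attains the oracle rate. It needs no sparsity of the precision matrix or of the projection of $\phi$ on the model gradient, and no minimal signal condition. Two different lower bounds account for the two terms of $k^*$. With $R=n^\gamma$, $s=n^\delta$, $0<\gamma,\delta<1$, and $p=n^c$, $c\ge3$, the results are as follows.

| Sparsity exponent | Oracle rate |
|---|---|
| $\delta<1/2$ | attained in polynomial time, with a normal null limit |
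| $1/2<\delta<\min\{1/2+\gamma/4,\ 1-\gamma/2\}$ | attained with a normal null limit, but not by low-degree polynomials |
| $\delta>\min\{1/2+\gamma/4,\ 1-\gamma/2\}$ | attained by no test |

Section 2 constructs the statistic. Section 3 gives its null limit and power, the lower bounds, and the computational results. Section 4 contains examples and Section 5 discusses what remains open. The conditions are listed in Section 6, and all proofs are in the Supplementary Material at the end.

## 2 Test statistic construction

### 2.1 Notation and parameter estimation

All quantities may depend on $n$. Throughout, $s\ge1$, $p\ge n$ and $R+k=o(n)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put $\dot g=\partial g/\partial\theta$ and $\varepsilon=Y-E(Y\mid X)$. Under $H_0$ we set $\beta=0$ and $r=0$.

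We observe $3n$ independent copies of $(X,Y)$, divided into parts $\mathcal N_0,\mathcal N_1,\mathcal N_2$ of size $n$. From $\mathcal N_0$ we compute an $s$-sparse estimator $\hat\theta$, of which we use only the rate
$$\|\hat\theta-\theta_0\|=O_p\big(\sqrt{k/n}+\|\beta\|\big). \tag{2.1}$$
On $\mathcal N_\ell$, $\ell=1,2$, let $\hat e_\ell$ be the vector of residuals $Y_i-g(\hat\theta,X_i)$. Let $G_\ell$ and $F_\ell$ be the matrices with rows $\dot g(\hat\theta,X_i)^\top$ and $\phi(X_i)^\top$.

Let $\psi_\theta$ be the residual of the population least squares projection of $\phi(X)$ on $\dot g(\theta,X)$. Put $\Omega(\theta)=E\psi_\theta\psi_\theta^\top$ and $\Omega=\Omega(\theta_0)$.

### 2.2 The motivation

Suppose that an $n\times R$ matrix $A_\ell$ depends only on $\mathcal N_0$ and the predictors, and that $A_\ell^\top F_\ell=\sqrt n I_R$. With $\Delta=\theta_0-\hat\theta$,
$$T_\ell:=A_\ell^\top\hat e_\ell\approx\sqrt n\,\beta+A_\ell^\top\varepsilon_\ell+A_\ell^\top G_\ell\Delta .$$
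The noise in $T_1^\top T_2$ has order $\sqrt R$. So the last term need not vanish: it is enough that its squared norm be $o(\sqrt R)$.

Bounding each entry of $A_\ell^\top G_\ell$, as in Zhang and Zhang (2014) and Javanmard and Montanari (2014), bounds this squared norm by a multiple of $Rk^2/n$. The resulting condition becomes more demanding as $R$ grows. We instead bound the operator norm of every set of $2s$ columns. Mitra and Zhang (2016) used such bounds for prespecified groups of columns. The squared norm is then at most of order
$$\omega=k(k+R)/n,$$
and $\omega=o(\sqrt R)$ is exactly the condition $k=o(k^*)$. The curvature of $g$ contributes $n\|\Delta\|^4$, which under $H_0$ is also $O_p(\omega)$.

### 2.3 The test statistic

Fix a constant $L$. For $\ell=1,2$, let $A_\ell$ minimize $\|A^\top A\|_F$ over the $n\times R$ matrices $A$, with rows $A_{i\cdot}$, that satisfy
$$A^\top F_\ell=\sqrt n\,I_R,\qquad \|A\|^2\le L,\qquad \max_i\|A_{i\cdot}\|^2\le L(R+\log n)/n, \tag{2.2}$$
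$$\|A^\top G_\ell v\|^2\le L(R+k)\|v\|^2\quad\text{whenever }\|v\|_0\le2s. \tag{2.3}$$
Use $w_{ij}=(A_1A_2^\top)_{ij}$ as the weight linking the two subsamples, and define
$$w_i=\sum_{j=1}^n w_{ij}\hat e_{2j},\qquad \hat V_n=\frac{\sum_{i=1}^n\hat e_{1i}w_i}{\big(\sum_{i=1}^n\hat e_{1i}^2w_i^2\big)^{1/2}}. \tag{2.4}$$
The numerator equals $T_1^\top T_2$. We set $\hat V_n=0$ if a program is infeasible or the denominator vanishes. The test rejects when $\hat V_n>z_\alpha$.

**Remark 1.** The projection defining $\psi_\theta$ may involve all $p$ coordinates, and in general it cannot be estimated consistently. We use it only to prove that the constraints are feasible. This holds once $L$ exceeds a constant depending on the constant $K$ of Section 6, and we assume from now on that it does.

## 3 Asymptotic properties

### 3.1 The limiting null distribution

**Theorem 1.** *Suppose that Conditions 1–4 hold. Under $H_0$, if $k=o(k^*)$, then $\hat V_n\xrightarrow{d}N(0,1)$. For any $k=o(n)$, $T_1^\top T_2=O_p(\sqrt R+\omega)$ under $H_0$.*

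The limit is the same for bounded and diverging $R$. The theorem holds along every sequence of laws satisfying the conditions, so it gives uniform control of the level.

### 3.2 Power study

**Theorem 2.** *Suppose that Conditions 1–4 hold under $H_{1n}$.*

*(a) If $n\|\beta\|^2/(\sqrt R+\omega)\to\infty$, then $\hat V_n\xrightarrow{p}\infty$ and $T_1^\top T_2/(n\|\beta\|^2)\xrightarrow{p}1$.*

*(b) Suppose that $k=o(k^*)$, $R\to\infty$, $E(\varepsilon^2\mid X)=\sigma^2$ and $n\|\beta\|^2/(\sigma^2\|\Omega^{-1}\|_F)\to c<\infty$. Then*
$$\liminf_{n\to\infty}\Pr(\hat V_n>z_\alpha)\ge\Phi(c-z_\alpha).$$

**Remark 2.** For $k=o(k^*)$, part (a) is the oracle rate. In particular, for bounded $R$, general sparse models can be checked at the root-$n$ rate when $s\log p=o(\sqrt n)$. The bound in (b) is the limiting power of the infeasible statistic (2.4) built from $\theta_0$ and the population residuals $\psi_{\theta_0}$.

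### 3.3 The sparsity limit

The lower bounds already hold in the following family $\mathcal G$. The predictor is $X=(Z,U)\in\mathbb R^p\times\mathbb R^R$, with $g(\theta,X)=\theta^\top Z$ and $\phi(X)=U\sim N(0,I_R)$. The vector $(Z,U,Y)$ is centered normal, and the covariance matrix of $(Z,U)$ has eigenvalues in $[1/100,100]$. Finally,
$$Y=\theta_0^\top Z+\beta^\top U+\varepsilon,\qquad \|\theta_0\|_0\le s,\qquad 1/2\le E\varepsilon^2\le1 .$$
Conditions 1–4 hold in $\mathcal G$ when $\hat\theta$ is a thresholded lasso (Remark 4).

Call a sequence $\rho_n$ *undetectable* if there are two priors on $\mathcal G$ with the following properties. The first is supported on $\beta=0$. The second is supported on $\rho_n\le\|\beta\|\le\rho_n'$ for some $\rho_n'\to0$. The total variation distance between the two induced laws of the data tends to zero. In that case, every test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$ against some alternatives with $\|\beta\|\ge\rho_n$.

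**Theorem 3.** *Let $p\ge n^3$. The sequence $\rho_n$ is undetectable in each of the following cases.*

*(a) $n\rho_n^2=o(\sqrt R)$.*

*(b) $\rho_n=c_0k/n$, where $c_0>0$ is an absolute constant.*

*(c) $s\sqrt R\ge n$ and $n\rho_n^2=o\big\{\sqrt R\,(s\sqrt R/n)^{1/3}\big\}$.*

Part (a) is classical, and part (b) is a version of the bound of Cai and Guo (2017). Part (c) is a different obstruction. The active predictors are hidden among slightly more than $n$ predictors, each weakly correlated with all $R$ directions. Their total contribution to $E(UY)$ has the same distribution as a genuine departure. Many weak correlations also drive the impossibility results of Bradic et al. (2022) for nonsparse models.

**Corollary 1.** *Consider $\mathcal G$ with $p\ge n^3$.*

*(a) The oracle rate is attained, with a normal null limit, if $s\log p=o(k^*)$. No test attains it if $s\log p/(n^{1/2}R^{1/4})\to\infty$ or $s/(nR^{-1/2})\to\infty$.*

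*(b) If $R\le n^{2/3}$, then for all $k=o(n)$ the minimax separation rate is*
$$\rho_n^*=R^{1/4}n^{-1/2}+s\log p/n .$$
*That is, every $\rho_n=o(\rho_n^*)$ is undetectable. If $\rho_n/\rho_n^*\to\infty$, some test has both errors tending to zero against the alternatives (1.2) with $\|\beta\|\ge\rho_n$.*

**Remark 3.** The lower bounds also apply to nonlinear effects of predictors already in the model. Put $W_j=\pm\Phi^{-1}[\{1+\Phi(U_j)\}/2]$, with independent random signs. Then $W\sim N(0,I_R)$ is uncorrelated with $(Z,U)$, and $U_j=h(W_j)$ for a fixed even function $h$. The same priors now compare a sparse linear model in $(Z,W)$ with the departures $\sum_j\beta_jh(W_j)$.

### 3.4 Computation

Constraint (2.3) involves exponentially many supports. As in semidefinite relaxations for sparse principal components (Berthet and Rigollet, 2013), replace it by the requirement that, for some symmetric matrix $M$,
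$$G_\ell^\top AA^\top G_\ell\preceq LR\,I_p+M,\qquad \max_{j,j'}|M_{jj'}|\le L\mu, \tag{3.1}$$
where $\mu=(\log p)^{3/2}(R+\log p)^{1/2}$. By taking a Schur complement, (3.1) becomes a linear matrix inequality. The weights then solve a convex program of size polynomial in $n$ and $p$.

**Theorem 4.** *Suppose that Conditions 1–4 hold, with case (a) of Condition 3, and that $s^2\log^3p=o(n)$. Use (3.1) in place of (2.3). Then $\hat V_n\xrightarrow{d}N(0,1)$ under $H_0$, and $\hat V_n\xrightarrow{p}\infty$ under $H_{1n}$ whenever $n\|\beta\|^2/\sqrt R\to\infty$. Theorem 2(b) also remains true.*

The next theorem uses the low-degree framework described by Kunisky et al. (2019). Write $\mathbf Z$, $\mathbf U$, $\mathbf Y$ for the data matrices.

**Theorem 5.** *Let $p\ge n^3$, $R\to\infty$ and $1\le D=o(s/\sqrt n)$. There are a null prior and an alternative prior, each giving $\mathcal G$ probability tending to one, with the following properties.*

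*(i) Under the alternative prior, $\|\beta\|\xrightarrow{p}0$ and $n\|\beta\|^2/\sqrt R\xrightarrow{p}\infty$.*

*(ii) The two priors induce the same law of $(\mathbf U,\mathbf Y)$.*

*(iii) Let $f$ range over the polynomials of degree at most $D$ in $\mathbf Z$, with coefficients that are arbitrary functions of $(\mathbf U,\mathbf Y)$. Then*
$$\sup_f\frac{|E_0(f\mid\mathbf U,\mathbf Y)-E_1(f\mid\mathbf U,\mathbf Y)|}{\operatorname{Var}_1(f\mid\mathbf U,\mathbf Y)^{1/2}}\xrightarrow{p}0,$$
*where the subscripts 0 and 1 refer to the two induced laws, and $0/0=0$.*

Thus, for $s=n^{1/2+\epsilon}$, no polynomial of degree $o(n^\epsilon)$ separates the hypotheses at the oracle rate.

## 4 Examples

**Nonlinear means.** Let $g(\theta,X)=m(\theta^\top X)$ with $m'$ and $m''$ bounded, and let $(X,\phi)$ be sub-Gaussian. Then Condition 2 and the tail requirement of Condition 3(a) hold. The eigenvalue requirement is an identifiability condition.

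No index structure is needed. Take $g(\theta,X)=\sum_j\sin(\theta_jX_j)$, with independent $X_j$ uniform on $[-1,1]$ and $\|\theta_0\|_\infty\le1$. Take $\phi_j=X_j^2-1/3$ for $j\le R$. The gradient has independent, bounded, centered coordinates and is uncorrelated with $\phi$. Hence Conditions 2 and 3(a) hold.

**Smooth departures.** Let $X=(Z,U)$ with $U$ uniform on $[0,1]^d$, and let $g=\theta^\top Z$. Suppose that $Z$ is $K$-sub-Gaussian given $U$, with $\operatorname{Cov}(Z\mid U)\succeq I/K$. Suppose also that the errors satisfy Condition 1 and are conditionally sub-Gaussian. The departure $l(U)$ lies in a fixed periodic Sobolev ball of order $\nu\ge d/2$, and $\|l\|_{L^2}\to0$. For a fixed-dimensional null model, the minimax rate is $\varrho_n=n^{-2\nu/(4\nu+d)}$ (Ingster and Suslina, 2003; Guerre and Lavergne, 2002).

**Corollary 2.** *Let $\phi$ consist of the first $R=\lceil n^{2d/(4\nu+d)}\rceil$ trigonometric functions. If*
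$$s\log p=o\big(n^{(2\nu+d)/(4\nu+d)}\big),$$
*then $\hat V_n$ has a standard normal null limit, and its power tends to one whenever $\|l\|_{L^2}/\varrho_n\to\infty$. If $p\ge n^3$ and $s\log p/n^{(2\nu+d)/(4\nu+d)}\to\infty$, no test of asymptotic level $\alpha<1$ has this power property.*

For a Lipschitz-order departure in one variable ($\nu=d=1$), the limit is $n^{3/5}$.

## 5 Discussions

The sparsity that a model check can tolerate depends on how many directions it examines. Adding directions first helps, because the noise of the statistic grows and absorbs the estimation bias. Beyond $R=n^{2/3}$ it hurts, because weak correlations between the model and the added directions accumulate.

Several points remain open.

- On the decreasing branch, our upper and lower bounds on $s$ differ by the factor $\log p$.
- For $R>n^{2/3}$ and sparsity above the limit, we do not have the exact separation rate.
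- Theorem 5 concerns polynomials. It is evidence, not proof, that all efficient algorithms stop at $\sqrt n$.
- The lower bounds assume $p\ge n^3$, which we have not optimized.

The procedure needs an upper bound $s$, the constant $L$, and a pilot estimator satisfying (2.1). For nonlinear models that rate is assumed here. We report no simulations, and the practical choice of $L$ needs study.

## 6 Regularity Conditions

The constant $K$ does not depend on $n$. A vector $D$ is $K$-sub-Gaussian if $E\exp\{(a^\top D)^2/K^2\}\le2$ for every unit vector $a$. Let $\Theta_0=\{\theta:\|\theta\|_0\le2s,\ \|\theta-\theta_0\|\le1/K\}$.

**Condition 1.** $E(\varepsilon^2\mid X)\ge1/K$ and $E(\varepsilon^4\mid X)\le K$ almost surely.

**Condition 2.** The function $g$ is continuously differentiable in $\theta$ on a neighborhood of $\Theta_0$. For $\theta,\theta'\in\Theta_0$ and every unit vector $a$,
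$$\|a^\top\{\dot g(\theta,X)-\dot g(\theta',X)\}\|_{L^2}\le K\|\theta-\theta'\|.$$

**Condition 3.** For $\theta\in\Theta_0$, the second moment matrix of $D_\theta=(\dot g(\theta,X),\phi(X))$ has eigenvalues in $[1/K,K]$. In addition, one of the following holds.

(a) $D_\theta$ is $K$-sub-Gaussian for each $\theta\in\Theta_0$.

(b) $\|\phi(X)\|^2\le KR$, $R\log n=o(n)$, and $\dot g(\theta,X)$ is $K$-sub-Gaussian conditionally on $\phi(X)$ for each $\theta\in\Theta_0$.

**Condition 4.** The estimator $\hat\theta$ depends only on $\mathcal N_0$, has at most $s$ nonzero coordinates, and satisfies (2.1).

**Remark 4.** Consider a linear model with conditionally sub-Gaussian errors that satisfies Condition 3. Write $\|\cdot\|_n$ for the empirical norm and $l=\beta^\top\phi+r$. Let $\delta$ be the error of the lasso with penalty level $\lambda_0=C\sqrt{\log p/n}$. The basic inequality (Bickel et al., 2009) and the matrix deviation inequality (Vershynin, 2018, Chapter 9) give, with probability tending to one,
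$$\tfrac12\|\mathbf Z\delta\|_n^2+\lambda_0\|\delta\|_1\le4\lambda_0\sqrt s\,\|\delta\|+2\|l\|_n^2,\qquad \|\mathbf Z\delta\|_n\ge c\|\delta\|-C'\lambda_0\|\delta\|_1 .$$
Hence $\|\delta\|=O_p(\lambda_0\sqrt s+\|l\|_{L^2})$. Keeping the $s$ largest coordinates at most doubles the error, so Condition 4 holds.

## SUPPLEMENTARY MATERIAL

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Put $\bar R=R+\log n$, and note that $\bar R\le R+k$.

### S.1 Feasibility of the weights

**Lemma 1.** *Suppose that Conditions 2–4 hold. With probability tending to one, (2.2)–(2.3) are feasible, and $S_\ell=A_\ell^\top A_\ell$ satisfies $(2K)^{-1}I\preceq S_\ell\preceq LI$. Moreover,*
$$\|S_\ell\|_F\le\{1+o_p(1)\}\|\Omega^{-1}\|_F .$$
*Under Condition 3(a), the same holds with (3.1) in place of (2.3).*

*Proof.* Condition on $\mathcal N_0$ and suppose that $\hat\theta\in\Theta_0$, which has probability tending to one. Drop the index $\ell$. Put
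$$Z=\dot g(\hat\theta,X),\qquad B=(EZZ^\top)^{-1}EZ\phi^\top,\qquad \psi=\phi-B^\top Z .$$
Then $\|B\|\le K^2$, $E\psi Z^\top=0$ and $E\psi\phi^\top=\Omega(\hat\theta)$. The eigenvalues of $\Omega(\hat\theta)$ lie in $[1/K,K]$.

First, $\|F^\top F/n-E\phi\phi^\top\|\to0$ in probability. In case (a) this is the standard sub-Gaussian covariance bound. In case (b) it follows from the matrix Bernstein inequality (Tropp, 2012). In particular, $\|F\|^2\le2Kn$ with probability tending to one.

Let $\chi$ be either $\phi$ or $B^\top Z$. Let $\mathcal T$ be either the set of $2s$-sparse unit vectors or the set $\{Bu:\|u\|=1\}$. We claim that, with probability tending to one,
$$\sup_{\|u\|=1,\ v\in\mathcal T}\Big|\sum_i\big\{(u^\top\chi_i)(v^\top Z_i)-E(u^\top\chi)(v^\top Z)\big\}\Big|\le C\sqrt{n(R+k)}. \tag{S.1}$$
Using $1/4$-nets of the relevant spheres, the supremum is at most twice a maximum over $e^{C(R+k)}$ pairs. If $\chi$ is sub-Gaussian, the summands are sub-exponential. Bernstein's inequality and a union bound then give (S.1), because $R+k=o(n)$.

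It remains to treat $\chi=\phi$ in case (b). The summands have bounded variance. By symmetrization for probabilities (van der Vaart and Wellner, 1996, Lemma 2.3.7), it suffices to bound the supremum of $\sum_i\epsilon_i(u^\top\phi_i)(v^\top Z_i)$, where the $\epsilon_i$ are independent random signs. Given $F$, this sum is centered and sub-Gaussian with parameter $C\|F\|\le C\sqrt n$. The same union bound proves (S.1).

Let $\Psi$ have rows $\psi_i^\top$ and put $Q=F^\top\Psi/n$. The preceding bounds show that $Q$ and $\Psi^\top\Psi/n$ both equal $\Omega(\hat\theta)+o_p(1)$ in operator norm. They also show that
$$\|\Psi^\top Gv\|^2\le Cn(R+k)\|v\|^2\quad\text{for all $2s$-sparse $v$},$$
with probability tending to one. A sub-Gaussian vector in $\mathbb R^R$ has squared norm at most $C\bar R$ with probability at least $1-n^{-2}$. Hence $\max_i\|\psi_i\|^2\le C\bar R$ with probability tending to one, in either case.

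It follows that $A^\circ=n^{-1/2}\Psi Q^{-1}$ is feasible for large $L$, and that $A^{\circ\top}A^\circ=\Omega(\hat\theta)^{-1}+o_p(1)$ in operator norm. The matrix $\Omega(\theta)^{-1}$ is a block of $(ED_\theta D_\theta^\top)^{-1}$. So Conditions 2 and 3 give $\|\Omega(\hat\theta)^{-1}-\Omega^{-1}\|\le C\|\Delta\|$. Since $\|\Omega^{-1}\|_F\asymp\sqrt R$, the bound on $\|S\|_F$ follows from minimality.

For any feasible $A$ we have $\sqrt n\|u\|=\|F^\top Au\|\le\sqrt{2Kn}\,\|Au\|$. This gives the lower bound on $S$.

Finally consider (3.1) in case (a). We have $A^\circ A^{\circ\top}\preceq C\Psi\Psi^\top/n$. Write
$$G^\top\Psi\Psi^\top G/n=N+M,\qquad N=E(\|\psi\|^2ZZ^\top).$$
The Cauchy–Schwarz inequality gives $N\preceq CR\,I$. Put $\eta_{ij}=\psi_iZ_{ij}$, which is centered, and $H_{ij}=\sum_{i'<i}\eta_{i'j}$. Then
$$nM_{jj'}=\sum_i(\eta_{ij}^\top\eta_{ij'}-E\eta_{ij}^\top\eta_{ij'})+\sum_i\eta_{ij}^\top H_{ij'}+\sum_i\eta_{ij'}^\top H_{ij}.$$
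Each of the three sums is a martingale. For martingale differences $d_i$ and $m\ge2$, Rio (2009) proved that $\|\sum_id_i\|_{L^m}^2\le(m-1)\sum_i\|d_i\|_{L^m}^2$.

Take $m=\lceil\log p\rceil$. Sub-Gaussian moment bounds give $\|\eta_{ij}^\top\eta_{ij'}\|_{L^m}\le Cm(R+m)$, and $\|u^\top\eta_{ij}\|_{L^m}\le Cm$ for unit $u$. Bernstein's inequality and a net give $(E\|H_{ij}\|^m)^{1/m}\le C\sqrt{n(R+m)}$. Since $\eta_{ij}$ is independent of $H_{ij'}$ and $R+m\le n$, each sum has $L^m$ norm at most $Cn\,m^{3/2}\sqrt{R+m}$. By Markov's inequality, $\Pr(|M_{jj'}|>C\mu)\le p^{-3}$ for a suitable $C$. A union bound shows that $A^\circ$ satisfies (3.1). ∎

### S.2 Proofs of Theorems 1, 2 and 4

We treat both programs together. Put $\lambda=R+k$ for (2.3) and $\lambda=R+2s\mu$ for (3.1). In both cases, $\|A_\ell^\top G_\ell v\|^2\le L\lambda\|v\|^2$ for $2s$-sparse $v$. In this subsection let $\omega=k\lambda/n$, which agrees with the earlier definition for (2.3).

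Under the assumptions of Theorem 4, $R+k\le\lambda=o(n)$ and
$$\omega/\sqrt R\le k/\sqrt n+Cs^2\log^3p/n\to0 .$$
Theorem 4 therefore follows from the arguments below.

Let $\mathcal D$ be the $\sigma$-field generated by $\mathcal N_0$ and all predictors. Put $t=\sqrt n\|\beta\|$. We work on the event of Lemma 1.

**Step 1: expansion.** Write
$$\hat e_\ell=\varepsilon_\ell+f_\ell,\qquad f_\ell=F_\ell\beta+G_\ell\Delta+d_\ell,$$
where $d_\ell$ collects $r(X_i)$ and the Taylor remainder of $g$. The segment from $\hat\theta$ to $\theta_0$ lies in $\Theta_0$. By Condition 2, the remainder has $L^2$ norm at most $K\|\Delta\|^2$. By (2.1), $\|\Delta\|^2=O_p\{(k+t^2)/n\}$. Markov's inequality, given $\mathcal N_0$, yields
$$\|f_\ell\|^2=O_p(k+t^2),\qquad \|d_\ell\|^2=O_p\{(k+t^2)^2/n\}+o_p(t^2).$$
Consequently $T_\ell=\xi_\ell+m_\ell$, where $\xi_\ell=A_\ell^\top\varepsilon_\ell$ and $m_\ell=\sqrt n\beta+h_\ell$. Here $h_\ell=A_\ell^\top(G_\ell\Delta+d_\ell)$ is $\mathcal D$-measurable. Because $\lambda$, $k$ and $t^2$ are all $o(n)$,
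$$\|h_\ell\|^2\le2L\lambda\|\Delta\|^2+2L\|d_\ell\|^2=O_p(\omega)+o_p(t^2). \tag{S.2}$$
Given $\mathcal D$, the vectors $\xi_1$ and $\xi_2$ are independent and centered, with covariance matrices at most $CI_R$. Hence
$$T_1^\top T_2=m_1^\top m_2+O_p(\sqrt R+\|m_1\|+\|m_2\|). \tag{S.3}$$
For $t=0$, this proves the last statement of Theorem 1.

**Step 2: effect of the fitted residuals on the denominator.** We have $w=A_1T_2$. By the row constraint in (2.2),
$$E(w_i^2\mid\mathcal D)\le C(\bar R/n)(1+\|m_2\|^2).$$
Since $f_1$ is $\mathcal D$-measurable,
$$\sum_if_{1i}^2w_i^2=O_p\big\{(\bar R/n)(1+\omega+t^2)(k+t^2)\big\}. \tag{S.4}$$
We shall use the inequality $\bar Rk/n\le\omega$.

**Step 3: proof of Theorem 2(a).** Here $t^2/(\sqrt R+\omega)\to\infty$. Equations (S.2) and (S.3) give $T_1^\top T_2=t^2\{1+o_p(1)\}$. Also,
$$\sum_i\varepsilon_{1i}^2w_i^2=O_p(\|T_2\|^2)=O_p(R+t^2)=o_p(t^4).$$
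The right side of (S.4) is $O_p(\omega t^2+t^4\bar R/n)=o_p(t^4)$. So the denominator of $\hat V_n$ is $o_p(t^2)$, and $\hat V_n\to\infty$ in probability.

**Step 4: conditional studentization.** From now on, suppose that $\omega=o(\sqrt R)$ and $t^2=O(\sqrt R)$. We first show that
$$R/\|T_2\|^2=O_p(1). \tag{S.5}$$
By passing to subsequences, we may assume that $R\to\infty$ or that $R$ is bounded.

Suppose that $R\to\infty$. Under Condition 1, a quadratic form $\varepsilon_2^\top P\varepsilon_2$ has conditional variance at most $C\|P\|_F^2$. So $\|\xi_2\|^2$ has conditional mean at least $cR$ and conditional variance at most $CR$. Since $\|m_2\|^2=O_p(\sqrt R)$, (S.5) follows.

Suppose that $R$ is bounded. The first coordinate of $\xi_2$ has conditional variance bounded below, and its weights tend uniformly to zero by (2.2). The Berry–Esseen inequality gives $\Pr(\|T_2\|\le\epsilon\mid\mathcal D)\le C\epsilon+o(1)$. Again (S.5) follows.

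Put $\upsilon^2=\sum_iE(\varepsilon_{1i}^2\mid\mathcal D)w_i^2$. By Lemma 1, $\upsilon^2\asymp\|T_2\|^2$. By (2.2), $\max_iw_i^2/\upsilon^2\le C\bar R/n\to0$. Conditionally on $\mathcal D$ and $\mathcal N_2$, the Berry–Esseen and Chebyshev inequalities give
$$N_n:=\varepsilon_1^\top w/\upsilon\xrightarrow{d}N(0,1),\qquad \sum_i\varepsilon_{1i}^2w_i^2/\upsilon^2\xrightarrow{p}1 .$$
The right side of (S.4), divided by $R$, is $O_p(\omega/\sqrt R+\bar R/n)=o_p(1)$. By (S.5) and the triangle inequality, the denominator of $\hat V_n$ is $\upsilon\{1+o_p(1)\}$.

The numerator is $\varepsilon_1^\top w+m_1^\top T_2$, so
$$\hat V_n=\{1+o_p(1)\}\big(N_n+m_1^\top T_2/\upsilon\big). \tag{S.6}$$

**Step 5: conclusion.** Under $H_0$,
$$m_1^\top T_2=h_1^\top\xi_2+h_1^\top h_2=O_p(\sqrt\omega+\omega)=o_p(\sqrt R).$$
Together with (S.5) and (S.6), this proves Theorem 1.

In Theorem 2(b), $m_1^\top T_2=t^2+o_p(\sqrt R)$. The variance bound for quadratic forms and Lemma 1 give
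$$\upsilon^2=\sigma^2T_2^\top S_1T_2=\sigma^4\operatorname{tr}(S_1S_2)+o_p(R)\le\{1+o_p(1)\}\sigma^4\|\Omega^{-1}\|_F^2 .$$
Hence $\hat V_n\ge N_n+c+o_p(1)$, as required. For $\hat\theta=\theta_0$ and $A_\ell=A^\circ$, both inequalities become asymptotic equalities, which justifies Remark 2. ∎

### S.3 Proof of Theorem 3

The factor 3 in the sample size affects only constants. In this subsection and the next, $n$ denotes the total sample size.

All the priors are built from one family. Let $U\sim N(0,I_R)$, $e\sim N(0,1)$ and $\zeta\sim N(0,I_p)$ be independent. For $b\in\mathbb R^R$, an $s$-sparse $\vartheta\in\mathbb R^p$ and $\Gamma\in\mathbb R^{p\times R}$, put
$$Y=b^\top U+e,\qquad Z=\vartheta Y+\Gamma U+\zeta. \tag{S.7}$$
Given $U$, observing $Z$ is equivalent to observing $\vartheta e+\zeta$. With $\tau=\|\vartheta\|^2$, Gaussian conditioning gives
$$E(Y\mid Z,U)=\frac{\vartheta^\top Z+(b-\Gamma^\top\vartheta)^\top U}{1+\tau},\qquad \operatorname{Var}(Y\mid Z,U)=\frac1{1+\tau}. \tag{S.8}$$
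So $H_0$ holds if and only if $b=\Gamma^\top\vartheta$.

The law (S.7) belongs to $\mathcal G$ if $\|\vartheta\|\le1$, $\|b\|\le3$ and $\|\Gamma\|\le3$. Indeed, $(Z,U)$ is then obtained from $(\vartheta e+\zeta,U)$ by a triangular map which, together with its inverse, has norm at most 7.

Conditioning a prior on an event of probability $1-o(1)$ changes total variation distances by $o(1)$. It therefore suffices that our priors have the required support with probability tending to one. We use the event $\|\mathbf U\|^2\le2n$, whose probability also tends to one.

**Part (a).** Take $\vartheta=0$ and $\Gamma=0$. Compare $b=0$ with $b\sim N(0,aI)$, where $a=\epsilon_n/(n\sqrt R)$. Choose $\epsilon_n\to0$ with $n\rho_n^2\le\epsilon_n^2\sqrt R$. Then $\|b\|\ge\rho_n$ with probability tending to one. Given $\mathbf U$, the Kullback–Leibler divergence is at most $a^2\|\mathbf U^\top\mathbf U\|_F^2/4\le\epsilon_n^2$.

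**Part (b).** Let $v=s^{-1/2}1_S$, with $S$ uniform among the $s$-subsets of $\{1,\dots,p\}$. Let $u$ be the first coordinate vector of $\mathbb R^R$, and put $a^2=k/(12n)$. Under the null prior take
$$\vartheta=av,\qquad \Gamma=avu^\top,\qquad b=a^2u .$$
Under the alternative take the same $b$, with $\vartheta=0$ and $\Gamma=0$. Then $\|\beta\|=k/(12n)$.

The law of $(\mathbf U,\mathbf Y)$ is the same under both priors. Given these variables, $\mathbf Z$ is standard Gaussian noise under the alternative. Under the null it is $xv^\top$ plus such noise, where $x=a(\mathbf Y+\mathbf Uu)$. With probability tending to one, $\|x\|^2\le3na^2=k/4$.

Let $J=|S\cap S'|$, where $S'$ is an independent copy of $S$. Comparison with the binomial law gives
$$Ee^{yJ}\le\exp(s^2e^y/p),\qquad y\ge0. \tag{S.9}$$
The conditional chi-squared divergence is therefore
$$E\exp(\|x\|^2J/s)-1\le\exp(s^2p^{-3/4})-1\to0,$$
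because $s\le Cp^{1/3}$.

**Part (c).** Put $\tau=s/n$. Then $\tau\to0$, $R\tau^2\ge c$ and $R\to\infty$. Choose $\epsilon_n\to0$ with $\epsilon_n\ge1/n$ and $n\rho_n^2=o(\epsilon_nR^{2/3}\tau^{1/3})$. Define
$$m=\lceil\epsilon_n^{-1}(R/\tau)^{1/3}\rceil,\qquad p'=sm,\qquad \kappa=n/p'\asymp\epsilon_n(R\tau^2)^{-1/3}.$$
Then $\kappa\to0$, $R\kappa^3\tau^2\to0$, and $p'\le p$ for large $n$. Only the first $p'$ coordinates of $Z$ will be used. The others are independent noise under both priors.

*The priors.* Divide these coordinates into $s$ blocks of size $m$. Independently in each block, let $\vartheta$ have one entry $\pm n^{-1/2}$, with uniform position and sign. Thus $\|\vartheta\|^2=\tau$. Let $\Gamma$ and $\Gamma'$ be independent $p'\times R$ matrices with independent $N(0,1/p')$ entries, independent of $\vartheta$. In (S.7), take $b=\Gamma^\top\vartheta$ under the null and $b=\Gamma'^\top\vartheta$ under the alternative.

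Both priors lie in $\mathcal G$ with probability tending to one. Under the alternative, $b-\Gamma^\top\vartheta\sim N(0,2\tau I/p')$. By (S.8), with probability tending to one,
$$n\|\beta\|^2\asymp R\tau\kappa\asymp\epsilon_nR^{2/3}\tau^{1/3}.$$
This exceeds $n\rho_n^2$ for large $n$, and it is $o(n)$.

*Decoupling the observations.* Condition on $\mathbf U$, and rotate $\mathbb R^n$ so that $\mathbf U\mathbf U^\top/p'=\operatorname{diag}(\kappa_i)$. Here $\kappa_i\le2\kappa$ for all $i$, and $\kappa_i=0$ for $i>R$. Given $\vartheta$, the rotated observations $(z_i,y_i)$ are independent, and
$$z_i=\vartheta y_i+\sqrt{\kappa_i}\,\gamma_i+\zeta_i,\qquad y_i=\begin{cases}\sqrt{\kappa_i}\,\vartheta^\top\gamma_i+e_i&\text{(null)},\\ \sqrt{\kappa_i}\,\vartheta^\top\gamma_i'+e_i&\text{(alternative)}.\end{cases}$$
The variables $\gamma_i,\gamma_i',\zeta_i,e_i$ are independent and standard normal.

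Under both priors, $y_i\sim N(0,1+\kappa_i\tau)$, independently of $\vartheta$. Put $\kappa_i'=\kappa_i/(1+\kappa_i\tau)$. Given $(y_i,\vartheta)$, the law of $z_i$ is
$$N\big((1+\kappa_i')y_i\vartheta,\ (1+\kappa_i)I-\kappa_i\kappa_i'\vartheta\vartheta^\top\big)\quad\text{under the null},$$
$$N\big(y_i\vartheta,\ (1+\kappa_i)I\big)\quad\text{under the alternative}.$$
Delete the rank-one term from the null covariance. For each $i\le R$, this changes the variance in one direction by a relative amount at most $4\kappa^2\tau$. Even given $\vartheta$, the Kullback–Leibler divergence caused by the deletion is at most $CR\kappa^4\tau^2\to0$. We may therefore make it.

*Comparing the mixtures.* Condition also on $y=(y_1,\dots,y_n)$, and divide $z_i$ by $\sqrt{1+\kappa_i}$. Given $\vartheta$, the columns of the resulting matrix are independent. Column $j$ has law $N(\sqrt n\,\vartheta_jx_0,I_n)$ under the null and $N(\sqrt n\,\vartheta_jx_1,I_n)$ under the alternative, where
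$$x_{1i}=y_i/\sqrt{n(1+\kappa_i)},\qquad x_{0i}=(1+\kappa_i')x_{1i}.$$
With probability tending to one, $\|x_0\|,\|x_1\|\le2$ and $\|x_0-x_1\|^2\le CR\kappa^2/n$.

After averaging over $\vartheta$, the $s$ blocks of columns are independent. For $x=x_0$ or $x_1$, one block $(\mathbf z_1,\dots,\mathbf z_m)$ has the following density relative to the standard normal law:
$$L_x=\frac1m\sum_{j=1}^mf_x(\mathbf z_j),\qquad f_x(\mathbf z)=e^{-\|x\|^2/2}\cosh(x^\top\mathbf z)\ge e^{-2}.$$
Take expectations under the standard normal law. The derivative of $e^{x^\top\mathbf z-\|x\|^2/2}$ with respect to $x$, in a direction $\delta$, has second moment $e^{\|x\|^2}\{\|\delta\|^2+(x^\top\delta)^2\}$. Since $f_x$ is the even part of this function,
$$E(f_{x_0}-f_{x_1})^2\le C\|x_0-x_1\|^2 .$$
Also $Ef_x=1$, so terms from different columns are uncorrelated. The chi-squared divergence for one block is therefore at most
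$$e^2E(L_{x_0}-L_{x_1})^2=\frac{e^2}{m}E(f_{x_0}-f_{x_1})^2\le\frac{CR\kappa^2}{nm}.$$
Summing over the blocks, the Kullback–Leibler divergence is at most
$$\frac{CsR\kappa^2}{nm}=CR\kappa^3\tau^2\to0 .$$
Pinsker's inequality completes the proof. ∎

### S.4 Proof of Theorem 5

Choose $\Lambda\to\infty$ with $\Lambda\le\sqrt R$ and $\Lambda D\sqrt n/s\to0$. Put $a_1^2=\Lambda/\sqrt n$ and $a_2^2=\sqrt{R/n}$. Let $v$ be as in part (b) above, and let $u\sim N(0,I_R/R)$ be independent of $v$.

In (S.7), take $b=a_1a_2u$ under both priors. Under the null take $\vartheta=a_1v$ and $\Gamma=a_2vu^\top$. Under the alternative take $\vartheta=0$ and $\Gamma=0$. Both priors lie in $\mathcal G$ with probability tending to one. Under the alternative, $n\|\beta\|^2=\Lambda\sqrt R\,\|u\|^2$. This proves (i) and (ii).

Condition on $(\mathbf U,\mathbf Y)$. Under the alternative, $\mathbf Z$ is standard Gaussian noise. Under the null it is $xv^\top$ plus such noise, where $x=a_1\mathbf Y+a_2\mathbf Uu$. The conditional law of $u$ is $N(\hat u,\Xi)$, with
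$$\Xi=(RI+a_1^2a_2^2\mathbf U^\top\mathbf U)^{-1}\preceq I/R,\qquad \hat u=a_1a_2\Xi\,\mathbf U^\top\mathbf Y .$$
We have $E\|\mathbf U^\top\mathbf Y\|^2\le C(nR+n^2a_1^2a_2^2)\le CnR$. Hence $\|\hat u\|^2=O_p(\Lambda/\sqrt R)$. The conditional mean $\bar x=a_1\mathbf Y+a_2\mathbf U\hat u$ thus satisfies $\|\bar x\|^2=O_p(\Lambda\sqrt n)$.

Let $x'$ be a conditionally independent copy of $x$. For independent $\delta,\delta'\sim N(0,\Xi)$,
$$x^\top x'=\|\bar x\|^2+a_2\bar x^\top\mathbf U(\delta+\delta')+a_2^2\delta^\top\mathbf U^\top\mathbf U\delta' .$$
This is a Gaussian polynomial of degree two. Its conditional $L^2$ norm is at most
$$B:=2\big(\|\bar x\|^2+a_2^2\|\mathbf U\|^2/\sqrt R\big)=O_p(\Lambda\sqrt n).$$
By hypercontractivity, its $L^d$ norm is at most $dB$ for every integer $d\ge1$.

In an additive Gaussian model with random signal $\Sigma$, the squared norm of the degree-$d$ component of the likelihood ratio is $E\langle\Sigma,\Sigma'\rangle^d/d!$, where $\Sigma'$ is an independent copy (Kunisky et al., 2019). Here $\Sigma=xv^\top$, and $v$ is conditionally independent of $x$. The square of the supremum in (iii) therefore equals
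$$\sum_{d=1}^D\frac{E(J/s)^d\,E\{(x^\top x')^d\mid\mathbf U,\mathbf Y\}}{d!}\le E(e^J-1)\sum_{d=1}^D(DB/s)^d .$$
We used $J^d/d!\le e^J-1$. The first factor tends to zero by (S.9), and $DB/s\to0$ in probability. ∎

### S.5 Proofs of the corollaries

For Corollary 1(a), combine Theorems 1 and 2(a) with Theorem 3(b) and (c).

For Corollary 1(b), note that $R\le n^{2/3}$ implies $kR/n\le\max(k^2/n,\sqrt R)$. Hence $\sqrt R+\omega\asymp n\rho_n^{*2}$. If $\rho_n/\rho_n^*\to\infty$, the test that rejects when $T_1^\top T_2>n\rho_n^2/2$ has vanishing errors, by Theorems 1 and 2(a). The lower bound is Theorem 3(a) and (b), applied along subsequences according to which term of $\rho_n^*$ is larger.

For Corollary 2, the assumptions give
$$E(a^\top Z+u^\top\phi)^2\ge\|a\|^2/K+(\|u\|-C\|a\|)_+^2 .$$
So Condition 3(b) holds after enlarging $K$, and Remark 4 gives Condition 4. Truncating the Fourier series gives $l=\beta^\top\phi+r$ with $\|r\|_{L^2}\le CR^{-\nu/d}\asymp\varrho_n$. Moreover,
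$$\sqrt R/n\asymp\varrho_n^2,\qquad k^*\asymp n\varrho_n=n^{(2\nu+d)/(4\nu+d)}.$$
Theorems 1 and 2(a) prove the first assertion.

For the converse, repeat the proof of Theorem 3(b) with $u^\top U$ replaced by one fixed trigonometric function $\phi_1(U)$. Formula (S.8) was derived conditionally on $U$ and is unchanged. The resulting laws satisfy the assumptions of the example, for $K$ larger than an absolute constant. The undetectable departure is a multiple of $\phi_1$ with norm $c_0k/n$, which is of larger order than $\varrho_n$. ∎
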